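# OPTIMAL RELABELLING OF THE MINORITY CLASS IN HIGHLY IMBALANCED LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under infinite class imbalance, logistic regression sees the rare class only through its mean. Li, Bellotti and Adams proposed splitting that class into subclasses and fitting a multinomial model. They asked which clustering to use and when it helps. We answer both questions for predictive log-likelihood. Among all partitions of the $n$ minority observations, take the one with the highest two-class training likelihood, with no penalty and no limit on the number of subclasses. We prove that, out of sample, this rule is within $\Phi_n/n$ of the best possible relabelled model, up to logarithmic factors. Here $\Phi_n$ is the expected number of facets of the convex hull of the minority sample. No model needs to be correct. For every log-concave majority distribution we prove a local minimax lower bound that matches up to logarithmic factors. A penalized version covers finite majority samples at any imbalance ratio. Relabelling helps exactly when the moment generating function of the minority class somewhere exceeds the one implied by logistic regression.

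**1. Introduction.** In credit scoring and fraud detection, the class of interest may be a fraction of one percent of the data, and the standard classifier is logistic regression. Owen [19] showed that, as the majority class grows, the fitted slopes come to depend on the minority class only through its mean vector. Li, Bellotti and Adams [15] showed that fixed weights and penalties do not repair this. Glasserman and Li [11] found the corresponding limits for other linear classifiers.

The remedy proposed in [15] is *relabelling*. One clusters the minority class, fits a multinomial logistic regression to the new labels, and adds the subclass probabilities. On mortgage data this helped in some years and hurt in others. The authors left open the correct way to cluster and the circumstances in which clustering is beneficial. They later gave an EM algorithm for the labels [14]. We know of no risk bound for either procedure.

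We study the rule that tries every partition and keeps the one that best fits the original two-class data. The rule may use as many parameters as there are numbers in the minority sample, so one would expect it to overfit. We show that its effective number of parameters is at most

$$\Phi_n=\mathbb E\,\#\{\text{facets of the convex hull of the } n \text{ minority observations}\},$$

up to logarithmic factors. For log-concave majority classes, no method can do substantially better. By contrast, $K$-means relabelling with a fixed $K\ge2$ never recovers the true odds, even with unlimited data.

Section 2 gives the setting and earlier results. Section 3 proves the upper bound, the lower bound and the version for a finite majority sample. Section 4 determines when relabelling helps and revisits the simulation in [15].

**2. Logistic regression and relabelling.** We first recall the infinitely imbalanced limit and write relabelling in those terms. We then review related work on mixtures.

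**2.1. Owen's results about infinite imbalance.** The minority observations $X_1,\dots,X_n\in\mathbb R^p$ are independent with distribution $F_1$, and $n\ge p+2$. The $N$ majority observations have distribution $F_0$. We write $E_0,E_1$ for expectation over a new observation $X$ from each class, and $\mathbb E$ for expectation over the training data.

Put $\psi(\beta)=\log E_0e^{\beta^TX}$. Except in Section 3.3, we assume that $\Theta=\{\psi<\infty\}$ is open and that $F_0$ is not concentrated on a hyperplane. Owen's tail condition gives $\Theta=\mathbb R^p$. For $\beta\in\Theta$, the *tilt* $G_\beta$ has density

$$r_\beta(x)=e^{\beta^Tx-\psi(\beta)}$$

with respect to $F_0$. Every interior point $m$ of the convex hull of the support of $F_0$ is the mean of exactly one tilt [4, Chapter 9]. Call its parameter $\beta(m)$. Owen's theorem says that the logistic slope tends to $\beta(\bar x)$ as $N\to\infty$, where $\bar x$ is the minority mean.

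**2.2. Relabelling under infinite imbalance.** Let a labelling $z$ divide the minority sample into subclasses with sizes $n_k$ and means $\bar x_k$. Write the odds of subclass $k$ against the majority class as $N^{-1}e^{a_k+\beta_k^Tx}$. As in [15, 19], replace the sum over the majority class by $N\int dF_0$. After adding $n\log N$, the multinomial log-likelihood converges to

$$\sum_k\big\{n_k(a_k+\beta_k^T\bar x_k)-e^{a_k+\psi(\beta_k)}\big\}.$$

These functions are concave and the limit has a unique maximizer, so the maximizers converge. The total fitted odds are therefore asymptotic to $(n/N)r_z(x)$, where

$$r_z=\sum_k\frac{n_k}{n}\,r_{\beta(\bar x_k)}. \tag{1}$$

Let $\mathcal M$ be the set of finite convex combinations of the $r_\beta$. It contains every relabelled model. For $r\in\mathcal M$ define

$$\ell(r)=\sum_{i=1}^n\log r(X_i),\qquad W(r)=E_1\log r(X),\qquad W^*=\sup_{r\in\mathcal M}W(r).$$

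Up to terms not involving $r$, $\ell(r)$ is the limiting two-class training log-likelihood of the odds $(n/N)r$. Likewise $W(r)$ is their out-of-sample log-likelihood per minority observation.

If $dF_1/dF_0\in\mathcal M$, then $W^*-W(r)=\mathrm{KL}(F_1\|rF_0)$. In that case the AUC of $r$ is within $\sqrt{2(W^*-W(r))}$ of the best possible. Indeed, $r$ is the optimal score for $rF_0$ against $F_0$, and Pinsker's inequality bounds the effect on any AUC of replacing $rF_0$ by $F_1$.

**Definition 1.** The *best relabelling* $\hat r$ maximizes $\ell(r_z)$ over all partitions $z$ of the minority sample. Predictions use $\hat r^+$, where $r^+=(1-1/n)r+1/n$.

The adjustment does not alter the ranking of cases. Also $r^+\in\mathcal M$, since $r_0=1$.

The Cramér transform $I(x)=\sup_\beta\log r_\beta(x)$ is convex and nonnegative, and $r\le e^{I}$ for all $r\in\mathcal M$. We use two conditions.

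* **(A1)** $F_1$ has a density bounded by $A$, and $E_1\|X\|\le A$.
* **(A2)** $T\ge\log n$ satisfies $E_1(I(X)-T)_+\le1/n$.

Condition (A2) is a quantitative form of Owen's surrounded condition, because $I(x)\le\log(1/\delta)$ when every half-space containing $x$ has $F_0$-mass at least $\delta$. It holds with $T=O(\log n)$ whenever $E_1e^{aI(X)}<\infty$ for some $a>0$. Under (A1) and (A2), each $X_i$ almost surely lies in the interior of the convex hull of the support of $F_0$, so (1) is defined.

**2.3. Results about mixture likelihoods.** Maximizing $\ell$ over $\mathcal M$ is nonparametric maximum likelihood for a mixture, whose geometry was described by Lindsay [17]. Near-parametric rates and sparsity are known for Gaussian mixtures [9, 12, 23, 25], with better logarithmic factors than ours. Zhang [26] obtains near-parametric Hellinger rates for more general exponential families. His theorems require $p=1$ and a correct model. They also require either a bounded parameter interval or growth conditions on $\psi$ that exclude bounded features.

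For relabelling, $F_0$ is an arbitrary multivariate distribution, the slopes are unbounded, the model is usually wrong, and the fit must come from hard labels. Theorem 1 allows all four. Theorem 2 shows that the minimax rate is then not always near-parametric.

**3. Highly imbalanced relabelled logistic regression.** The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $p$ and $A$.

**3.1. The risk of the best relabelling.** Lemma 1 shows that all relabelled models lie close to one linear space of dimension about $\Phi_n$. Lemma 2 converts a mixture into hard labels at a small cost in likelihood. Lemma 3 is a deviation inequality, and Lemma 4 turns the approximation into a risk bound.

The first lemma uses Efron's identity [8] and a dyadic expansion of the kind used for fast Laplace transforms [22].

**Lemma 1.** *Assume (A1), and let $\Omega$ be convex with $F_1(\Omega)\ge1-1/n$. There are a polytope $P\subset\Omega$ with at most $n$ vertices and a set $U\subset P$ with $F_1(U^c)\le C\Phi_n/n$ for which the following holds. For each integer $m\ge1$ there is a linear space $V$ of bounded functions on $U$, with*

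$$\dim V\le C\Phi_n(m\log n)^p,$$

*such that every function $e^{a+\beta^Tx}$ that is at most $1$ on $P$ is within $(p+1)2^{-m}$ of a member of $V$, uniformly on $U$.*

**Proof.** Let $P$ be the convex hull of $n$ independent draws $X_1',\dots,X_n'$ from $F_1$. It is almost surely simplicial, so it has no more vertices than facets. Hence

$$\mathbb EF_1(P^c)\le\Pr\big(X_n'\notin\operatorname{conv}(X_1',\dots,X_{n-1}')\big)=\frac{\mathbb E\,\#\text{vertices}}{n}\le\frac{\Phi_n}{n}.$$

We have $P\subset\Omega$ with probability at least $(1-1/n)^n\ge1/4$. By Markov's inequality, each of the following fails with probability at most $1/20$:

* $P$ has at most $20\Phi_n$ facets;
* $F_1(P^c)\le20\Phi_n/n$;
* $P$ lies in the ball of radius $20An$.

Fix a realization with all four properties.

Joining each facet to an interior point divides $P$ into at most $20\Phi_n$ simplices. In each simplex keep the points whose barycentric coordinates $t_0,\dots,t_p$ are all at least $n^{-p-1}$, and let $U$ be the set of kept points. The discarded volume is at most $Cn^{-p-1}\operatorname{vol}(P)\le C/n$. Thus $F_1(U^c)\le C\Phi_n/n$.

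Split the kept part of each simplex into cells according to the dyadic interval $(b_i/2,b_i]$ containing each $t_i$. Some $t_i$ is at least $1/(p+1)$, so there are at most $C(\log n)^p$ cells per simplex. Let $V$ consist of the functions that are polynomials of degree at most $(p+1)m$ on each cell. It has the stated dimension.

On a simplex, $e^{a+\beta^Tx}=\prod_{i=0}^pe^{-s_it_i}$, where $-s_i\le0$ is the exponent at vertex $i$. For $s\ge0$ and $t\in(b/2,b]$,

$$e^{-st}=\sum_{j\ge0}e^{-sb}\frac{(sb)^j}{j!}\Big(1-\frac tb\Big)^j .$$

The coefficients are Poisson probabilities, and $0\le1-t/b<1/2$. The sum over $j<m$ therefore lies in $[0,1]$ and has error at most $2^{-m}$, however large $s$ is. Multiplying the $p+1$ truncated sums gives the approximation. □

For $\theta=(a_k,\beta_k)_{k\le K}$ and $z\in\{1,\dots,K\}^n$, let

$$\pi_\theta(k\mid x)=\frac{e^{a_k+\beta_k^Tx}}{\sum_le^{a_l+\beta_l^Tx}},\qquad \pi_\theta(z)=\prod_i\pi_\theta(z_i\mid X_i).$$

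The multinomial log-likelihood equals $\ell(\theta)+\log\pi_\theta(z)$, where $\ell(\theta)$ is the two-class log-likelihood. This holds for finite $N$. It also holds in the limit, where the mixture $\sum_kw_kr_{\beta_k}$ has $a_k=\log w_k-\psi(\beta_k)$ and the maximizer is (1). Let $\theta(z)$ maximize the multinomial log-likelihood to within $1$, with empty subclasses dropped.

**Lemma 2.** *Fix the data and any $\theta$ with $K$ subclasses. If $z$ is drawn from $\pi_\theta$, the expected value of $\ell(\theta)-\ell(\theta(z))$ is at most $C_0Kp\log(nK)$, where $C_0$ is absolute. In particular, some labelling attains this bound.*

**Proof.** By the definition of $\theta(z)$,

$$\ell(\theta)-\ell(\theta(z))\le1+\log\frac{\sup_{\theta'}\pi_{\theta'}(z)}{\pi_\theta(z)}.$$

By Jensen's inequality, the expectation is at most $1+\log\mathcal S$, where $\mathcal S=\sum_z\sup_{\theta'}\pi_{\theta'}(z)$ is the Shtarkov sum [24].

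Classify parameters by the signs of the affine functions

$$(a_k-a_l)+(\beta_k-\beta_l)^TX_i-j/n,$$

over all $i,k,l$ and all integers $|j|\le n\lceil\log(nK)\rceil$. Any $J$ affine functions on $\mathbb R^q$ have at most $(2J+1)^q$ sign patterns. The logarithm of the number of classes is therefore at most an absolute multiple of $Kp\log(nK)$.

Take $\theta',\theta''$ in one class and fix $i$. The same index has the largest linear predictor at $X_i$ under both parameters. Subtract that predictor from all $K$ predictors, obtaining $u_k',u_k''\le0$. Either $|u_k'-u_k''|\le1/n$, or both are at most $-\log(nK)$. So $e^{u_k'}\le e^{1/n}e^{u_k''}+1/(nK)$, and symmetrically. The two sums over $k$ are at least $1$, so their ratio is at most $e^{2/n}$. It follows that

$$\pi_{\theta'}(k\mid X_i)\le e^{3/n}\pi_{\theta''}(k\mid X_i)+1/(nK).$$

Multiplying over $i$ and summing over $z$ shows that each class contributes at most $(e^{3/n}+1/n)^n\le e^4$ to $\mathcal S$. □

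The next lemma is a form of the offset Rademacher argument of [16].

**Lemma 3.** *Let $Z_1,\dots,Z_M$ be independent, and let $\mu$ be the sum of their laws. Let $B\ge2$ and $H\ge1$. Let $\mathcal H_1,\mathcal H_2,\dots$ be classes of functions satisfying $|h|\le B$ and $\int(e^h-1)\,d\mu\le0$. Suppose that, on any $M$ points, $\mathcal H_K$ has a $1/M$-net in the maximum norm with at most $e^{KH}$ members. Then, for $0<\delta<1$,*

$$\mathbb E\sup_{K}\sup_{h\in\mathcal H_K}\Big\{\sum_ih(Z_i)-(1-\delta)\int h\,d\mu-\frac{32KHB}{\delta}\Big\}\le0 .$$

**Proof.** For $h\ge-B$ we have $h^2\le(2+B)(e^h-1-h)$. Hence $\int h^2d\mu\le-2B\int h\,d\mu$. Put $\gamma=\delta/(4B)$ and $u=h+\gamma h^2$, so that $u^2\le2h^2$. Then

$$\sum_ih(Z_i)-(1-\delta)\!\int\! h\,d\mu\le\sum_iu(Z_i)-\!\int\! u\,d\mu-\frac\gamma2\Big(\sum_iu(Z_i)^2+\!\int\! u^2d\mu\Big).$$

Introduce an independent copy of the sample and independent random signs $\epsilon_i$. By symmetrization, the expectation in the lemma is at most

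$$2\,\mathbb E\sup_{K,h}\Big\{\sum_i\Big(\epsilon_iu(Z_i)-\frac\gamma2u(Z_i)^2\Big)-\frac{4KH}{\gamma}\Big\}.$$

Each summand is $2$-Lipschitz in $h(Z_i)$, so passing to the nets costs at most $2$. For fixed numbers $u_i$, we have $\mathbb E\exp\{\gamma\sum_i(\epsilon_iu_i-\gamma u_i^2/2)\}\le1$. Given the sample, the expected supremum is therefore at most $2+\gamma^{-1}\log\sum_Ke^{-3KH}$, which is negative. □

Call $\Delta(r)=\sup_{\mathcal M}\ell-\ell(r)$ the *deficit* of $r$.

**Lemma 4.** *Let $F_1$ have a density and a finite mean, and assume (A2). Let $U\subset\{I\le T+1\}$. Suppose every $r_\beta$ is within $n^{-3}$, uniformly on $U$, of a linear space $V$ of bounded functions with dimension $D\ge1$. Then every data-dependent $r\in\mathcal M$ satisfies*

$$\mathbb E[W^*-W(r^+)]\le CT^2\Big(\frac Dn+F_1(U^c)\Big)+\frac{2\,\mathbb E\Delta(r)}n. \tag{2}$$

*The best relabelling has $\mathbb E\Delta(\hat r)\le C(D+nF_1(U^c))\log n$. The constants depend only on $p$.*

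**Proof.** By convexity, every member of $\mathcal M$ is within $n^{-3}$ of $V$ on $U$. Let $\mathcal C$ be the closure of the set of $g\in V$ lying within $n^{-3}$ of some $f^+$ with $f\in\mathcal M$. It is convex and compact, and its members take values in $[1/(2n),2e^{T+1}]$.

Let $g_\circ$ maximize $E_1[1_U\log g]$ over $\mathcal C$, and put $h_g=1_U\log(g/g_\circ)$. Differentiating along the segment from $g_\circ$ to $g$ gives

$$E_1h_g\le E_1(e^{h_g}-1)\le0. \tag{3}$$

Inequality (3) takes the place of any assumption that the model is correct.

Choose $f_\circ\in\mathcal M$ with $f_\circ^+$ within $2n^{-3}$ of $g_\circ$ on $U$. If $g\in V$ is within $n^{-3}$ of $f^+$, then everywhere

$$\big|\log(f^+/f_\circ^+)-h_g\big|\le\xi:=6n^{-2}+(I+\log n)1_{U^c}. \tag{4}$$

By (A2), $E_1\xi\le C/n+2TF_1(U^c)$. Note also that $\log f^+\ge\log f-2/n$. So (3) and (4) give $W^*\le W(f_\circ^+)+E_1\xi+2/n$.

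Let $\hat g\in\mathcal C$ be within $n^{-3}$ of $r^+$. Applying (4) to $r$, and using $\ell(r)\ge\ell(f_\circ^+)-\Delta(r)$, we obtain

$$W^*-W(r^+)\le-E_1h_{\hat g}+2E_1\xi+\frac2n,\qquad \sum_ih_{\hat g}(X_i)\ge-\Delta(r)-2-\sum_i\xi(X_i). \tag{5}$$

A volume comparison in $V$ gives a $1/(2n^2)$-net of $\mathcal C$ of size $e^{CDT}$. This yields a $1/n$-net of $\{h_g\}$. Also $|h_g|\le CT$. Lemma 3, with one class and $\delta=1/2$, now gives

$$\mathbb E\Big[\sum_ih_{\hat g}(X_i)-\frac n2E_1h_{\hat g}\Big]\le CDT^2 .$$

Together with (5), this proves (2).

For the deficit we match moments, as in [9]. Take $f\in\mathcal M$ with $\Delta(f)\le1$, and let $n'$ be the number of observations outside $U$. To each component of $f^+$ attach its approximant in $V$ and its values at those $n'$ observations. Carathéodory's theorem gives a mixture $f'$ with $K\le D+n'+1$ components that equals $f^+$ at those observations and is within $2n^{-3}$ of $f^+$ on $U$. Since $f^+\ge1/n$, we have $\Delta(f')\le4$.

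A second application, to the vector of all $n$ fitted values, lets us also assume $K\le n+1$. Lemma 2 gives $\Delta(\hat r)\le C(D+n')\log n$. Finally, $\mathbb En'=nF_1(U^c)$. □

We can now prove the main theorem.

**Theorem 1.** *Under (A1) and (A2), the best relabelling satisfies*

$$\mathbb E\big[W^*-W(\hat r^+)\big]\le C\,T^{2p+2}\,\frac{\Phi_n}{n}, \tag{6}$$

*where $C$ depends only on $p$ and $A$. Any other data-dependent $r\in\mathcal M$ satisfies the same bound with $2\mathbb E\Delta(r)/n$ added.*

**Proof.** The set $\Omega=\{I\le T+1\}$ is convex, and $F_1(\Omega)\ge1-1/n$ by (A2). On $\Omega$, every $e^{-T-1}r_\beta$ is at most $1$. Apply Lemma 1 with $m\le CT$ chosen so that $(p+1)2^{-m}e^{T+1}\le n^{-3}$. Lemma 4 then applies with $D\le C\Phi_n(T\log n)^p$ and $F_1(U^c)\le C\Phi_n/n$. □

Ordinary logistic regression belongs to $\mathcal M$. So (6) also bounds the expected harm that the best relabelling can do, relative to any logistic regression.

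**Remark 1.** The bound tends to zero whenever $T=O(\log n)$, provided we use the better of two covers. The approximation in Lemma 1 uses only that $P$ is a union of simplices with disjoint interiors, lying in $\Omega$ and in a ball of radius $Cn$. Put $\rho=n^{1/(p^2+p+1)}$, and triangulate the grid cubes of side $\rho^{-p}$ contained in the convex set $\Omega\cap\{\|x\|\le\rho\}$. This gives at most $Cn/\rho$ simplices and misses $F_1$-mass at most $C/\rho$. Thus $\Phi_n/n$ in (6) may always be replaced by $n^{-1/(p^2+p+1)}$.

**Remark 2.** Enumerating partitions is unnecessary. The function $\ell$ is concave on $\mathcal M$, and the proof shows that mixtures with about $\Phi_nT^{2p}$ components come within $4$ of its supremum. Given such a mixture, draw each label at random from its posterior probabilities and refit. By Lemma 2, the result satisfies (6).

**3.2. A matching lower bound.** We now take $F_0$ to have a log-concave density. Lemma 5 finds many tilts that put substantial mass in disjoint small regions. Lemma 6 verifies (A2) for them. Theorem 2 shows that no estimator can tell which of them occur as small subclasses.

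We use the following standard bounds [13, 18]. Every log-concave density $g$ on $\mathbb R^p$ with mean zero and identity covariance satisfies

$$g(x)\ge c\quad\text{for }\|x\|\le c,\qquad g(x)\le Ce^{-c\|x\|}\quad\text{for all }x, \tag{7}$$

with constants depending only on $p$. Tilts of log-concave densities are log-concave, so (7) also shows that $\Theta$ is open.

Lemma 5 is a cap covering in the tradition of Bárány and Larman [3]; see Pafis [20] for log-concave measures. We need a tilt attached to each piece, so we build the covering from covariance ellipsoids, whose geometry was studied in [7]. Inequality (8) below is of the type proved in [5].

**Lemma 5.** *Let $F$ have a log-concave density and let $k\ge8$. For some $1\le J\le Ck$ there are tilts $Q_1,\dots,Q_J$ of $F$, disjoint sets $B_1,\dots,B_J$ and sets $S_1,\dots,S_J$ such that*

$$\mathrm{KL}(Q_j\|F)=\log k,\qquad Q_j(B_j)\ge c,\qquad F(B_j)\le1/k,\qquad F(S_j)\le C/k .$$

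*Every closed half-space of $F$-mass less than $c/(k\log k)$ is contained in some $S_j$. The constants depend only on $p$.*

**Proof.** Let $Q_\theta$ be the tilt of $F$ with parameter $\theta$. Write $s_\theta=dQ_\theta/dF$, and let $m_\theta,\Sigma_\theta$ be its mean and covariance. Then $\mathrm{KL}(Q_\theta\|F)=\log s_\theta(m_\theta)$. Let $\Theta_k=\{\theta:s_\theta(m_\theta)=k\}$.

*Half-spaces.* Fix a unit vector $u$. Let $Y=u^TX$ with $X\sim F$, and let $\bar F$ be its survival function. Take $t\ge0$ for which $Q_{tu}$ exists, and put $y_t=u^Tm_{tu}$ and $q=\bar F(y_t)$. Since $\bar F$ is log-concave, $\bar F(y)\le qe^{-\tau(y-y_t)}$ for some $\tau$ and all $y$. Since $\bar F(Y)$ is uniform, for $0<a<1$ we get

$$\frac1{s_{tu}(m_{tu})}=\inf_vEe^{v(Y-y_t)}\le Ee^{(1-a)\tau(Y-y_t)}\le\frac{q^{1-a}}a. \tag{8}$$

As $t$ increases through its range, $y_t$ tends to the upper end of the support of $Y$, so $q\to0$. By (8) and continuity, $tu\in\Theta_k$ for some $t>0$. For this $t$, taking $a=1/\log k$ gives $q\ge e^{-4}/(k\log k)$. Any half-space $\{u^Tx\ge y\}$ of smaller mass is contained in $\{u^Tx\ge y_t\}=\{s_{tu}\ge k\}$.

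*Ellipsoids.* Let $\kappa$ be the cumulant generating function of a density as in (7). Its third derivatives are uniformly bounded near zero. So, for small $\eta=\eta(p)$, the eigenvalues of $\nabla^2\kappa(t)$ lie in $[1/2,2]$ when $\|t\|\le5\eta$. If $\|y\|\le\eta$, then $\kappa(t)-t^Ty$ vanishes at zero and is positive on $\|t\|=5\eta$. Hence $\nabla\kappa(t)=y$ for some $\|t\|\le5\eta$.

Put

$$O_\theta=\{x:\|\Sigma_\theta^{-1/2}(x-m_\theta)\|\le\eta\},\qquad \|v\|_\theta=(v^T\Sigma_\theta v)^{1/2}.$$

Suppose that $O_\theta$ and $O_{\theta'}$ share a point, and let $Q_\zeta$ be the tilt with that mean. The preceding paragraph, applied to standardized versions of $Q_\theta$ and $Q_{\theta'}$, gives

$$\|\zeta-\theta\|_\theta\le5\eta,\qquad\|\zeta-\theta'\|_{\theta'}\le5\eta,\qquad\Sigma_\theta\preceq2\Sigma_\zeta\preceq4\Sigma_{\theta'}.$$

Thus $\|\theta'-\theta\|_\theta\le15\eta$. Jensen's inequality, applied to the normalizing constant, now gives

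$$s_{\theta'}(x)\le s_\theta(x)e^{(\theta'-\theta)^T(x-m_\theta)}\le\bar s_\theta(x):=s_\theta(x)e^{15\eta\|\Sigma_\theta^{-1/2}(x-m_\theta)\|}. \tag{9}$$

By (7), $\int\bar s_\theta\,dF\le C$ if $\eta$ is small enough.

*The covering.* For $\theta\in\Theta_k$, the hyperplane $\{s_\theta=k\}$ bisects $O_\theta$. By (7), each half has $Q_\theta$-mass at least $c$. The half where $s_\theta\le k$ therefore has $F$-mass at least $c/k$. So a maximal disjoint family $O_{\theta_1},\dots,O_{\theta_J}$ with all $\theta_j\in\Theta_k$ has $J\le Ck$. Take

$$Q_j=Q_{\theta_j},\qquad B_j=O_{\theta_j}\cap\{s_{\theta_j}\ge k\},\qquad S_j=\{\bar s_{\theta_j}\ge k\}.$$

Markov's inequality bounds $F(B_j)$ and $F(S_j)$. By maximality and (9), every set $\{s_\theta\ge k\}$ with $\theta\in\Theta_k$ lies in some $S_j$. □

Exponential integrability of the Cramér transform is studied in [10]. We give a short proof of the version we need.

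**Lemma 6.** *Let $F$ be a tilt of a log-concave $F_0$. There is a constant $C$, depending on $F_0$ and $F$, such that every tilt $Q$ with $\mathrm{KL}(Q\|F)\le\log n$ satisfies $E_Q(I(X)-C\log^2n)_+\le1/n$.*

**Proof.** If $Q=G_\beta$, then $I=I_Q+\log r_\beta$, where $I_Q$ is the Cramér transform of $Q$. We bound the tails of the two terms.

For $I_Q$, affine invariance lets us assume that $Q$ has a density $g$ as in (7). For $s\ge C$, the convex set $\Omega_s=\{g\ge e^{-s}\}$ contains the ball of radius $c$ about zero and has volume at most $e^s$. Each $x\in(1-e^{-2s})\Omega_s$ is therefore the centre of a ball of radius $ce^{-2s}$ inside $\Omega_s$. Every half-space containing $x$ then has mass at least $ce^{-(2p+1)s}$, so $I_Q(x)\le(2p+1)s+C$. The remaining points have mass at most

$$e^{-s/2}\int\sqrt g+Ce^{-2s}\operatorname{vol}(\Omega_s)\le Ce^{-s/2}.$$

So $I_Q$ has an exponential tail, uniformly in $Q$.

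Next, $E_Q|\log(dQ/dF)|\le\log n+1$. For small $c$, the entropy inequality gives $cE_Q\|X\|\le\log n+\log E_Fe^{c\|X\|}$. Since $\log(dF/dF_0)$ is affine, it follows that $E_Q|\log r_\beta|\le C\log n$. The variable $\log r_\beta(X)$ is log-concave or constant. Hence (7) in one dimension gives $Q(\log r_\beta>t\log n)\le Ce^{-ct}$. Integrating the two tail bounds proves the lemma. □

Suppose now that $dF_1/dF_0\in\mathcal M$ and that $b^{-1}F\le F_1\le bF$ for some tilt $F$ and constant $b$. This holds whenever ordinary logistic regression is correct. When $F_0$ has bounded support, it holds for every member of $\mathcal M$.

Let $\mathcal N_n$ consist of the distributions $(1-w)F_1+wQ$, where $0\le w\le\min(1,\Phi_n/n)$ and $Q$ is a finite mixture of tilts $G_\beta$ with $\mathrm{KL}(G_\beta\|F)\le\log n$. These are the minority classes obtained from $F_1$ by adding further subclasses of small total weight.

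**Theorem 2.** *Let $F_0$ have any log-concave density, and let $F_1$ be as above. There are $c,C>0$, not depending on $n$, such that for all large $n$,*

$$\frac{c}{(\log n)^{2p+2}}\frac{\Phi_n}{n}\le\inf_{\hat F}\sup_{F'\in\mathcal N_n}\mathbb E\,\mathrm{KL}(F'\|\hat F)\le\sup_{F'\in\mathcal N_n}\mathbb E\,\mathrm{KL}(F'\|\hat r^+F_0)\le C(\log n)^{3p+4}\frac{\Phi_n}{n}.$$

*Here $\Phi_n$ is computed under $F_1$, and the sample is drawn from $F'$. The infimum is over all estimators, including those that know $F_0$ and $F_1$.*

**Proof.** By Lemma 6, every member of $\mathcal N_n$ satisfies (A2) with $T=C\log^2n$ once $n$ is large. Construct $U$ and $V$ from $F_1$ as in Theorem 1. Then $D\le C\Phi_n(\log n)^{3p}$, and $F'(U^c)\le C\Phi_n/n$ for every $F'\in\mathcal N_n$. Lemma 4 gives the upper bound.

For the lower bound, put $\varepsilon=(p+1)(\log n)/n$. Apply Lemma 5 to $F$ with $k=c'n/\log^2n$. For small $c'$, every closed half-space of $F_1$-mass at most $\varepsilon$ lies in some $S_j$.

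We first compare $J$ with $\Phi_n$. A facet is spanned by $p$ observations, and its closed outer half-space contains no others. The expected number of facets whose outer half-space has $F_1$-mass above $\varepsilon$ is at most $2n^p(1-\varepsilon)^{n-p}\le1$. Every other facet has all its vertices in a single $S_j$. Therefore

$$\Phi_n\le1+\sum_{j\le J}\big(nF_1(S_j)\big)^p\le CJ(\log n)^{2p}. \tag{10}$$

We finish with Assouad's method [1]. Let $J'=\min(J,\lfloor\Phi_n\rfloor)$. For $\sigma\in\{0,1\}^{J'}$ put

$$F_\sigma=F_1+\frac1{2n}\sum_{j\le J'}\sigma_j(Q_j-F_1).$$

Since $J\le Ck\le n$, these distributions belong to $\mathcal N_n$. Kullback–Leibler divergence dominates squared Hellinger distance, so

$$\mathrm{KL}(F_\sigma\|\hat F)\ge\sum_{j\le J'}\Big(\sqrt{F_\sigma(B_j)}-\sqrt{\hat F(B_j)}\Big)^2. \tag{11}$$

Put $v_j=F_1(B_j)+(2n)^{-1}\sum_{l\le J'}Q_l(B_j)$. Then $F_\sigma(B_j)\le v_j$ for every $\sigma$. Since the $B_j$ are disjoint, $\sum_jv_j\le CJ'/k$.

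Changing $\sigma_j$ changes $F_\sigma(B_j)$ by at least $c/n$, and so changes its square root by at least $c/(n\sqrt{v_j})$. It changes the law of the whole sample by at most $1/2$ in total variation. Averaged over these two values of $\sigma$, the $j$th term of (11) thus has expectation at least $c/(n^2v_j)$. Averaging over all $\sigma$ and using the Cauchy–Schwarz inequality gives

$$\max_\sigma\mathbb E\,\mathrm{KL}(F_\sigma\|\hat F)\ge\frac c{n^2}\sum_{j\le J'}\frac1{v_j}\ge\frac{cJ'k}{n^2}\ge\frac{cJ'}{n\log^2n}.$$

By (10), $J'\ge c\Phi_n/(\log n)^{2p}$. □

Table 1 combines Theorem 2 with known facet counts [2, 21]. The shape of the feature distribution can change the exponent. Up to logarithms, the optimal risk is $n^{-1}$ on a square and $n^{-2/3}$ on a disc.

**Table 1.** Optimal risk of relabelling, up to logarithmic factors. In each row $F_0$ is any tilt of $F_1$.

| Minority distribution $F_1$ | Order of $\Phi_n$ | Optimal risk |
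|---|---|---|
| Gaussian | $(\log n)^{(p-1)/2}$ | $n^{-1}$ |
| Uniform on a polytope | $(\log n)^{p-1}$ | $n^{-1}$ |
| Uniform on a smooth convex body of positive curvature | $n^{(p-1)/(p+1)}$ | $n^{-2/(p+1)}$ |

**3.3. Changes in the proof for a finite majority sample.** Now let $F_0$ be arbitrary and unknown, and suppose we observe $N\ge n$ independent draws from it. Let $\mathcal L$ be the set of odds functions

$$L(x)=\sum_{k\le K(L)}e^{a_k+\beta_k^Tx}.$$

Write $\ell_N(L)$ for the two-class log-likelihood. The out-of-sample loss per minority observation is

$$R(L)=E_1\log(1+1/L)+\frac Nn\,E_0\log(1+L).$$

For fixed $L$ we have $\mathbb E\ell_N(L)=-nR(L)$. Let $\mathcal E(L)$ be the excess of $R(L)$ over its infimum among all measurable odds functions.

For a labelling $z$ with $K(z)$ nonempty subclasses, let $L_z$ be the total odds from the multinomial fit $\theta(z)$. Fix $0<\delta<1$ and put $\lambda=C_1p(\log N)^2/\delta$, where $C_1$ is a large absolute constant. Let $\hat z$ maximize $\ell_N(L_z)-\lambda K(z)$, and let $\hat L$ be $L_{\hat z}$ truncated to $[N^{-2},N^2]$.

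**Theorem 3.** *For all $F_0$ and $F_1$, all $N\ge n$ and every $L\in\mathcal L$,*

$$(1-\delta)\,\mathbb E\,\mathcal E(\hat L)\le\mathcal E(L)+\frac{2\lambda K(L)}n. \tag{12}$$

*If (A1) holds and $F_1(L>N^A)\le1/n$, then, however large $K(L)$ is,*

$$(1-\delta)\,\mathbb E\,\mathcal E(\hat L)\le\mathcal E(L)+\frac{C(\log N)^{2p+2}}{\delta}\,\frac{\Phi_n}n. \tag{13}$$

**Proof.** Let $\nu=n\,dF_1/(n\,dF_1+N\,dF_0)$ be the true probability of the minority class. Let $L^*$ be its truncated odds, with corresponding probability $q^*$. If $q$ is the probability corresponding to any truncated odds, then pointwise

$$\nu\frac q{q^*}+(1-\nu)\frac{1-q}{1-q^*}-1=\frac{(q-q^*)(\nu-q^*)}{q^*(1-q^*)}\le0 .$$

For $K\le n$, let $\mathcal H_K$ consist of the log-likelihood ratios of truncated $K$-term odds against $L^*$. The display verifies the integral condition of Lemma 3, with $M=n+N$. We may take $B=3\log N$.

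To construct nets on points $x_1,\dots,x_M$, classify parameters by the signs of $a_k+\beta_k^Tx_i-j/(4M)$, for integers $|j|\le4M\lceil\log(4MKN^2)\rceil$. Within a class, corresponding terms either agree within a factor $e^{1/(4M)}$, or are both at most $1/(4MKN^2)$, or are both at least $N^2$. The truncated log-odds therefore agree within $1/M$, and so do the log-likelihood ratios. Counting sign patterns as in Lemma 2, we may take $H$ to be an absolute multiple of $p\log N$. Lemma 3 gives

$$(1-\delta)\,n\,\mathbb E[R(\hat L)-R(L^*)]\le\mathbb E[\ell_N(L^*)-\ell_N(\hat L)+\lambda K(\hat z)].$$

Truncation lowers $\ell_N$ by at most $1$. If $K(L)\le n$, Lemma 2 and the definition of $\hat z$ therefore give

$$\ell_N(\hat L)-\lambda K(\hat z)\ge\ell_N(L)-2\lambda K(L).$$

Since $\mathcal E(L^*)\ge0$, this proves (12) for $K(L)\le n$. For $K(L)>n$, apply that case to the constant odds $n/N$, whose excess risk is at most $\lambda$.

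For (13), apply Lemma 1 to the convex set $\{L\le N^A\}$. Write $L=\sum_kw_ke_k$, where each exponential $e_k$ has maximum $1$ on $P$. Each maximum occurs at a vertex, so $\sum_kw_k\le nN^A$. With $m\le C\log N$, choose $g_k\in V$ within $1/(2nN^{A+2})$ of $e_k$ on $U$.

Carathéodory's theorem gives weights $w_k'\ge0$, at most $\dim V+2$ of them nonzero, that preserve

$$\sum_kw_k,\qquad\sum_kw_kg_k,\qquad\sum_kw_kE_0\frac{e_k}{1+L}.$$

Put $L'=\sum_kw_k'e_k+N^{-2}$. Then $L'\ge L$ on $U$, and $L'\ge N^{-2}$ everywhere. The third constraint controls the whole majority class, because

$$E_0\log\frac{1+L'}{1+L}\le E_0\frac{L'-L}{1+L}\le N^{-2}.$$

Thus $R(L')\le R(L)+3F_1(U^c)\log N+1/n$, while $K(L')\le C\Phi_n(\log N)^{2p}$. Applying (12) to $L'$ proves (13). □

Inequality (12) allows discrete features, and its remainder is linear in $p$. It is the useful bound when there are many features and few subclasses.

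**4. Cluster structure in the minority class: when relabelling helps.** We return to infinite imbalance. Assume (A1) and $E_1e^{aI(X)}<\infty$ for some $a>0$. Owen's population slope $\beta_1=\beta(E_1X)$ maximizes $W(r_\beta)$. It describes the minority class by the tilt $G_{\beta_1}$, which has the correct mean. Consider the condition

$$E_1e^{t^TX}\le\int e^{t^Tx}\,dG_{\beta_1}(x)\qquad\text{for all }t\in\mathbb R^p. \tag{14}$$

This is Lindsay's gradient condition [17] in the present setting. Theorem 1 turns it into a statement about hard labels chosen from data.

**Theorem 4.** *If (14) holds, no relabelling of any sample has $W(r_z)>W(r_{\beta_1})$, and $\mathbb EW(\hat r^+)\to W(r_{\beta_1})$. If (14) fails, then*

$$\lim_{n\to\infty}\mathbb EW(\hat r^+)=W^*>\max_\beta W(r_\beta).$$

**Proof.** In both cases $\mathbb EW(\hat r^+)\to W^*$, by Remark 1. Condition (14) is equivalent to $E_1(r_\beta/r_{\beta_1})\le1$ for all $\beta\in\Theta$. If it holds, Jensen's inequality gives $W(r)-W(r_{\beta_1})\le\log E_1(r/r_{\beta_1})\le0$ for all $r\in\mathcal M$.

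If it fails at $\beta$, monotone convergence gives

$$\lim_{\epsilon\downarrow0}\frac{W((1-\epsilon)r_{\beta_1}+\epsilon r_\beta)-W(r_{\beta_1})}{\epsilon}=E_1\frac{r_\beta}{r_{\beta_1}}-1>0 .$$

Hence $W^*>W(r_{\beta_1})$. □

For example, let $F_0$ be standard normal. Let $F_1$ be an equal mixture of two normal distributions with means $m\pm v$, each with covariance $s$ times the identity. Condition (14) reads $\cosh(t^Tv)\le e^{(1-s)\|t\|^2/2}$. So relabelling helps exactly when

$$s+\|v\|^2>1 .$$

The simulation in [15, Section 4] has $s+\|v\|^2=2.2$, consistent with the improvement reported there. Visible clusters are neither sufficient nor necessary for a gain. Two very tight clusters with $\|v\|=0.9$ give none, while a single normal cluster with $s>1$ does.

Finally, geometric clustering cannot replace the likelihood. Both $K$-means and assignment to the most probable component label a point by the largest of several affine functions. No such rule can recover $F_1$. A related bias of classification likelihoods goes back to [6].

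**Proposition 1.** *Let $K\ge2$ distinct affine functions $f_k$ divide $\mathbb R^p$ into the regions where each is largest. Suppose these regions have $F_1$-masses $w_k>0$ and conditional means $m_k$. Then the population fit $\sum_kw_kG_{\beta(m_k)}$ differs from $F_1$.*

**Proof.** By construction, $E_1\max_lf_l(X)=\sum_kw_kf_k(m_k)$. Suppose that $F_1=\sum_kw_kG_{\beta(m_k)}$. Then each tilt has the same null sets as $F_1$, so it gives positive mass to the interior of every region. Hence $\int\max_lf_l\,dG_{\beta(m_k)}>f_k(m_k)$ for every $k$. Averaging with weights $w_k$ contradicts the first identity. □

**5. Conclusion.** Relabelling recovers minority structure that highly imbalanced logistic regression discards, provided that the labels are chosen by two-class likelihood. The statistical cost of searching all labellings is bounded by the facet count of the minority sample, and for log-concave majority classes this cost is unavoidable. Condition (14) decides whether there is anything to gain.

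The results have three limitations. The logarithmic factors are not sharp, and their powers grow with the dimension. The lower bound is proved for the infinitely imbalanced loss only. The guarantees transfer to AUC when the relabelled model is correct, but the best labelling for AUC under a wrong model remains open.
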